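\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bS}{\bar{S}}

\allowdisplaybreaks

\begin{document}

\title{The Asymptotic Capacity of Symmetric Private Retrieval of Quantum Messages with Secure Storage and Eavesdroppers}
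\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $X$-secure, $E$-eavesdropped, $T$-colluding symmetric private information retrieval (SPIR) when the $K$ messages are themselves unknown quantum states. The user sends one round of classical queries to $N$ entangled databases, which return quantum answers, and up to $U$ answers may be lost. We determine the capacity exactly as $K\to\infty$, and to within $\frac1K$ for every $K$, over all quantum storage codes and all local operations. For $T\geq1$ and odd $N$, the limit is $1-\frac{\max(X,(N-1)/2)+\max(T,E)+U}{N}$ when this is positive, and zero otherwise. For even $N$, it is the harmonic mean of the two values obtained by rounding $\frac{N-1}{2}$ down and up. It is always below $\frac12$, although classical messages can often be retrieved at rate $1$ over the same links. The achievable scheme runs a private read and a private write in superposition. It needs no masking variables and leaves the other messages intact. The converse tracks the information held by sets of databases of every size, and improves the cut-set bound by a factor of up to almost two. Among schemes that encode the messages separately and preserve the storage, the same expression is the exact capacity for every $K\geq2$. The results also cover an eavesdropper that tampers with the answers it taps.
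\end{abstract}

\section{Introduction}

Private information retrieval (PIR) \cite{chor} lets a user obtain one of $K$ messages from $N$ databases while hiding which one it wants. The capacity of PIR with replicated classical messages is found in \cite{c_pir}, and with $T$ colluding databases in \cite{tpir}. Symmetric PIR (SPIR) also hides the undesired messages from the user. Its capacity is $1-\frac1N$ \cite{c_spir}, and becomes $1-\frac{\max(T,E)}{N}$ when $T$ databases collude and $E$ links are tapped \cite{wang}. If the storage of any $X$ databases must be independent of the messages, the capacity of $T$-colluding PIR tends to $1-\frac{X+T}{N}$ as $K\to\infty$, and this value is attained by cross subspace alignment (CSA) \cite{csa}.

In quantum PIR (QPIR), the databases share entanglement and answer over quantum channels, which can double the rate \cite{qpir,qtpir,qmds,nsumbox}. Aytekin, Nomeir, Vithana and Ulukus \cite{source} combine secure storage, eavesdroppers, collusion and symmetric privacy in one model. With $M=\max(T,E)$, they achieve
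\begin{align}\label{source_rates}
R_C=1-\frac{X+M}{N}\quad\text{and}\quad R_Q=\min\{1,2R_C\}
\end{align}
over classical and quantum links, respectively. Their quantum scheme stores two classical CSA instances, and carries one in the Pauli $\mathsf X$ exponents and the other in the Pauli $\mathsf Z$ exponents of the answers. Unresponsive and Byzantine databases are treated in \cite{lu_jafar,alliance}. The messages in all of these works are classical.

Retrieval of quantum messages is introduced in \cite{qmqpir}; see also \cite{legall}. For a single database that holds unknown states and shares no entanglement with the user, \cite{qmqpir} shows that downloading everything is optimal. The two-database protocols of \cite{qmqpir} assume that each database knows a classical description of the states. Unknown states cannot be replicated, but they can be secret shared \cite{cgl}. The secure storage model of \cite{source} is therefore a natural setting for them.

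In this paper, we ask what happens to \eqref{source_rates} when the two stored instances become the two conjugate observables of a quantum message. Since one qudit corresponds to two classical symbols in teleportation, a first guess is that the super-dense coding gain is lost and the rate returns to $R_C$. We show that, for one round of classical queries and $K\to\infty$, this guess is correct when $X\geq\frac{N-1}{2}$. For smaller $X$, the capacity stops improving: the user pays for security against about half of the databases, whether or not it is required. We find the exact value for all $N,X,T,E$ and any number $U$ of lost answers. To our knowledge, this capacity has not been determined before, even for $X=E=U=0$.

Our scheme builds on several known ideas. The storage is the polynomial code of \cite{cgl}, on which gates are applied share by share, as in multi-party quantum computation \cite{cgs}. The read is the symmetric CSA scheme of \cite{source}, with its common randomness replaced by a superposition over a code, as in Steane's ancilla states \cite{steane}. The write is that of private read-write schemes \cite{rw,pruw}. The two are joined by a coherent form of one-bit teleportation \cite{zlc,harrow}. The new step is a local linear map between the read and write codes, which lets the databases keep the write registers and halves the download. The converse uses the change of message index from \cite{c_pir}, conditioning on storage from \cite{csa}, and the entropic description of quantum secret sharing from \cite{imai}. Its new step is Lemma~\ref{lem_key}, which links the bounds for different numbers of revealed databases.

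\section{Preliminaries}

All quantum systems are finite dimensional, and logarithms are to the base $q$.

\begin{definition}[Entropic quantities]
The von Neumann entropy of a system $A$ is denoted by $S(A)$. We write $S(A|B)=S(AB)-S(B)$, $S(A;B)=S(A)-S(A|B)$ and $S(A;B|C)=S(A|C)-S(A|BC)$.
\end{definition}

We use the chain rule and the following standard properties \cite{nielsen-chuang}.
\begin{enumerate}
\item[(P1)] \emph{Data processing:} If a channel maps $B$ to $B'$, then $S(A|BC)\leq S(A|B'C)$. In particular, $S(A|BC)\leq S(A|C)$.
\item[(P2)] \emph{Dimension bound:} $|S(A|B)|\leq\log\dim A$. Hence, $S(A;B|C)\leq2\log\dim A$.
\item[(P3)] \emph{Monogamy:} $S(A;B)+S(A;C)\leq2S(A)$, with equality if $ABC$ is in a pure state.
\end{enumerate}
We also use the interpolation property behind CSA \cite{csa}.
\begin{enumerate}
\item[(P4)] Let $\{f_i\}_{i\in\cI}$ and $\{\alpha_n\}$ be distinct elements of $\Fq$, and let $P$ be a polynomial with $\deg P<e$. The values of $\sum_{i\in\cI}\frac{z_i}{f_i-\alpha}+P(\alpha)$ at any $|\cI|+e$ of the points $\alpha_n$ are in bijection with the pairs $(z,P)$.
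\end{enumerate}
To see (P4), multiply by $\prod_{i\in\cI}(f_i-\alpha)$. The result is a polynomial of degree less than $|\cI|+e$, which is zero only if $z=0$ and $P=0$.

\section{Problem Formulation}

Fix integers $K\geq2$, $1\leq T\leq N$, $0\leq E\leq N$ and $0\leq X,U<N$, and let $M=\max(T,E)$. Each message $\cW_k$, $k\in[1:K]$, consists of $L$ qudits of dimension $q$. To express that its state is unknown, we take $\cW_k$ to be maximally entangled with a reference system $\cR_k$ that no party can access.

The messages are stored by an arbitrary isometry
\begin{align}
V:\cW_{[1:K]}\to\cS_1\cdots\cS_N\,\cF,
\end{align}
where $\cS_n$ is given to database $n$ and $\cF$ is discarded. Every encoding channel has this form. The databases also share an arbitrary state on systems $\cA^0_1,\ldots,\cA^0_N$, which is in a product with all other systems. We write $\cG_n=\cS_n\cA_n^0$ for everything that database $n$ holds before it is queried. Storage and entanglement are not limited in size. Security against $X$ communicating databases means that
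\begin{align}\label{security}
S(\cR_{[1:K]};\cG_{\cX})=0,\quad|\cX|\leq X.
\end{align}

The user picks $\theta$ uniformly from $[1:K]$ and generates random classical queries $Q^{[\theta]}_{[1:N]}$, independently of all quantum systems. Privacy against $T$ colluding databases means that
\begin{align}\label{privacy}
I(\theta;Q_{\cT}^{[\theta]})=0,\quad|\cT|\leq T.
\end{align}
Database $n$ applies an arbitrary channel $\cG_n\to\cA_n\cS_n'$ that depends only on its query. It sends the answer $\cA_n$ and keeps $\cS'_n$. The databases do not interact while forming their answers.

The answers in a set $\cU$ with $|\cU|=U$ may be lost. The user learns $\cU$ only after sending the queries. The case without losses, as in \cite{source}, is $U=0$. For every $\theta$, every $\cU$ and every realization of the queries, the user must be able to produce from $\cA_{\cU^C}$ a system that is maximally entangled with $\cR_\theta$. In particular, for each such choice,
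\begin{align}\label{decodability}
S(\cR_\theta;\cA_{\cU^C})=2L.
\end{align}
Symmetric privacy requires that
\begin{align}\label{symmetric}
S(\cR_{\theta^C};\cA_{[1:N]}\cR_\theta\,|\,Q^{[\theta]}_{[1:N]},\theta)=0.
\end{align}
As in \cite{source}, the eavesdropper may tap different links in the two directions. For all $|\cE_1|,|\cE_2|\leq E$, we require
\begin{align}
S(\theta;Q^{[\theta]}_{\cE_1}\cA_{\cE_2})&=0,\label{eve_index}\\
S(\cR_{[1:K]};\cA_{\cE_2}\,|\,Q^{[\theta]}_{\cE_1},\theta)&=0.\label{eve_data}
\end{align}
By \eqref{privacy} and \eqref{eve_index}, any $M$ queries are independent of $\theta$.

The dimension of an answer may depend on the query. The download and the rate are
\begin{align}
D=\sum_{n=1}^N\mathbb E[\log\dim\cA_n],\qquad R=\frac LD,
\end{align}
where lost answers are counted in $D$. Since $M\geq1$, $D$ does not depend on $\theta$. The capacity $C_K$ is the supremum of $R$ over all $q$, all $L$ and all schemes that meet the above requirements, and is zero if there is no such scheme.

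Stored quantum messages have no backup copies, so the following class of schemes is of particular interest.

\begin{definition}[Separate and preserving schemes]\label{def_preserving}
A scheme is \emph{separate} if $V$ is a tensor product of $K$ isometries, one for each message. It is \emph{preserving} if, for every $\theta$ and every realization of the queries, the state of $\cR_{\theta^C}\cS'_{[1:N]}\cF$ after the retrieval equals the state of $\cR_{\theta^C}\cS_{[1:N]}\cF$ before it.
\end{definition}

After a preserving retrieval, the remaining messages can be retrieved by the same scheme, using a new copy of the shared state.

\section{Main Results}

Let $m=N-U-M$, and define
\begin{align}
x_1&=\max\{X,\lfloor\tfrac{N-1}{2}\rfloor\},&\ell_1&=m-x_1,\\
x_2&=\max\{X,\lceil\tfrac{N-1}{2}\rceil\},&\ell_2&=m-x_2,
\end{align}
and
\begin{align}\label{capacity}
C=\begin{cases}\dfrac1N\cdot\dfrac{2\ell_1\ell_2}{\ell_1+\ell_2},&\ell_2\geq1,\\[2mm]0,&\ell_2\leq0.\end{cases}
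\end{align}

\begin{theorem}\label{thm_main}
For $X$-secure, $E$-eavesdropped, $T$-colluding SPIR of $K$ quantum messages, with one round of classical queries and $U$ lost answers,
\begin{align}
C\leq C_K\leq C+\frac1K.
\end{align}
Hence, $\lim_{K\to\infty}C_K=C$. The upper bound holds even if \eqref{symmetric} and \eqref{eve_data} are not required.
\end{theorem}

\begin{remark}
If $N$ is odd or $X\geq\frac N2$, then
\begin{align}
C=\left(1-\frac{\max\{X,\frac{N-1}2\}+\max(T,E)+U}{N}\right)^+.
\end{align}
For $U=0$ and $X\geq\frac{N-1}{2}$, this is the classical rate $R_C$ in \eqref{source_rates}, whenever that rate is positive. For all $X\leq\frac{N-1}2$, $C$ has the same value as for $X=0$.
\end{remark}

\begin{remark}
Since $NC\leq\frac{\ell_1+\ell_2}{2}\leq\frac{N-1}{2}$ whenever $C>0$, we always have $C<\frac12$. With many messages, hiding the index from even one database more than doubles the download, for every $N$. For classical messages, this overhead vanishes as $N$ grows. Table~\ref{tab} gives examples.
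\end{remark}

\begin{table}[t]
\centering
\caption{Rates of \cite{source} for classical messages and the asymptotic capacity $C$ for quantum messages, with $U=0$.}\label{tab}
\begin{tabular}{c|cc|c}
$(N,X,M)$&$R_C$&$R_Q$&$C$\\\hline
$(5,1,1)$&$3/5$&$1$&$2/5$\\
$(6,1,2)$&$1/2$&$1$&$2/9$\\
$(9,1,1)$&$7/9$&$1$&$4/9$\\
$(9,5,1)$&$1/3$&$2/3$&$1/3$
\end{tabular}
\end{table}

\begin{remark}
The classical scheme of \cite{rw}, with $x$-secure storage, no dropouts and no secrecy for the update, reads at cost $\frac{N}{N-x-T}$ and writes at cost $\frac{N}{x+1-T}$. For $X=E=U=0$ and $C>0$, our cost $\frac1C$ is the minimum over integers $x$ of the average of these two. The converse does not assume that a scheme has such a structure.
\end{remark}

\begin{theorem}\label{thm_exact}
For every $K\geq2$, the capacity among separate and preserving schemes is exactly $C$.
\end{theorem}

The eavesdropper of \cite{source} listens without disturbing the answers. This cannot be taken for granted when the answers carry unknown states. We call an eavesdropper \emph{tampering} if it may apply any channel to the $E$ answers that it taps. The user does not know which answers these are, and must still recover the message exactly.

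\begin{corollary}\label{cor_tamper}
Suppose that the eavesdropper is tampering, $2E<N$, and no answers are lost. Then, Theorems~\ref{thm_main} and \ref{thm_exact} hold with $C$ evaluated at $U=2E$.
\end{corollary}

\section{Achievable Scheme}\label{sec_scheme}

The idea is easiest to see without coding. Take a storage register holding $\ket z$, an answer register holding $\ket0$, and a third register in a uniform superposition. Three controlled additions give
\begin{align}
\sum_y\ket z\ket0\ket y&\mapsto\sum_y\ket z\ket z\ket y\mapsto\sum_y\ket{z+y}\ket z\ket y\nonumber\\
&\mapsto\sum_y\ket{z+y}\ket z\ket{z+y}.
\end{align}
The state of the outer registers no longer depends on $z$, so any superposition over $z$ has moved to the answer register. We implement the first addition by a private read and the second by a private write. The third must be carried out locally, although its two registers use different codes. Normalization constants are omitted throughout this section.

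\subsection{Parameters and Storage}

Assume $\ell_2\geq1$, as otherwise there is nothing to prove. We use
\begin{align}\label{x_facts}
X\leq x_1\leq x_2,\quad x_1+x_2\geq N-1,\quad N\leq2(x_1+M),
\end{align}
where the last inequality follows from $M\geq1$. Let $L=2\ell_1\ell_2$ and $d=\ell_1+\ell_2$. Choose a prime power $q>\max\{Nd,N+L\}$ and distinct $f_1,\ldots,f_L,\alpha_1,\ldots,\alpha_N\in\Fq$.

Arrange the positions $[1:L]$ in two arrays, one of size $\ell_2\times\ell_1$ and one of size $\ell_1\times\ell_2$. Together they have $d$ rows $\cI_1,\ldots,\cI_d$ and $d$ columns $\cJ_1,\ldots,\cJ_d$. The positions in a row are read together, and those in a column are written together. Let $\rho(i)$ and $\sigma(i)$ be the row and the column of position $i$. Set $(\xi_i,\eta_i)=(x_1,x_2)$ in the first array and $(\xi_i,\eta_i)=(x_2,x_1)$ in the second. Then,
\begin{align}\label{sizes}
|\cI_{\rho(i)}|=m-\xi_i,\qquad|\cJ_{\sigma(i)}|=m-\eta_i.
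\end{align}

The $i$th qudit of each message is encoded as
\begin{align}\label{storage}
\ket w\mapsto\sum_{\deg r<\xi_i}\ \bigotimes_{n=1}^N\Big|\frac{w}{f_i-\alpha_n}+r(\alpha_n)\Big\rangle\otimes\ket{\mathrm{top}_i(r)}_{\cF},
\end{align}
where the sum is over polynomials $r$, and the $n$th factor goes to database $n$. Here, $\mathrm{top}_i(r)$ lists the coefficients of $r$ of degrees $N-1-\eta_i,\ldots,\xi_i-1$. This list is empty when $x_1+x_2=N-1$. Since $\xi_i<N$, (P4) shows that \eqref{storage} is an isometry. Let $V_0$ be the resulting encoding of one message, and let $V=V_0^{\otimes K}$. The scheme is thus separate.

For a basis state $w\in\Fq^{K\times L}$ of all messages, let $w_k$ denote message $k$, and let $w_{\cdot,i}\in\Fq^K$ collect the $i$th symbols. In each term of $V\ket w$, database $n$ holds
\begin{align}
s_{n,i}=\frac{w_{\cdot,i}}{f_i-\alpha_n}+r_i(\alpha_n)\in\Fq^K,\quad i\in[1:L],
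\end{align}
where $r_i$ is a vector of $K$ polynomials of degree less than $\xi_i$.

\subsection{Queries, Shared State and Answers}

The user draws independent uniform vectors $Z_1,\ldots,Z_L$, each consisting of $K$ polynomials of degree less than $M$. It sends database $n$ the CSA queries
\begin{align}\label{queries}
Q_{n,i}=e_\theta+(f_i-\alpha_n)Z_i(\alpha_n),\quad i\in[1:L],
\end{align}
where $e_\theta$ is the $\theta$th unit vector of $\Fq^K$.

Define two subspaces of $\Fq^{N\times d}$,
\begin{align}
\cP&=\{(P_\rho(\alpha_n))_{n,\rho}:\deg P_\rho<N-U-|\cI_\rho|\},\\
\cY&=\{(Y_\sigma(\alpha_n))_{n,\sigma}:\deg Y_\sigma<|\cJ_\sigma|+U\}.
\end{align}
By \eqref{sizes}, the degree bounds can also be written as
\begin{align}\label{degrees}
\deg P_{\rho(i)}<\xi_i+M,\qquad\deg Y_{\sigma(i)}<N-M-\eta_i.
\end{align}
Database $n$ has two registers $\cA_n$ and $\cB_n$ of $d$ qudits each, which together form $\cA_n^0$. The shared state is
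\begin{align}
\sum_{p\in\cP}\ket p_{\cA_{[1:N]}}\otimes\sum_{y\in\cY}\ket y_{\cB_{[1:N]}}.
\end{align}

For each $n$, define a $d\times d$ matrix $H_n$ by
\begin{align}
H_n[\rho,\sigma]=\tau\,\mathbf 1\{\rho=\sigma\}+\sum_{i\in\cI_\rho\cap\cJ_\sigma}\frac1{f_i-\alpha_n}.
\end{align}
Each $\det H_n$ is a monic polynomial of degree $d$ in $\tau$. As $q>Nd$, we can fix $\tau\in\Fq$ so that all $H_n$ are invertible. Let $H$ be the map on $\Fq^{N\times d}$ that applies $H_n$ to the $d$ symbols of database $n$.

Let $a_n,b_n\in\Fq^d$ denote the contents of $\cA_n,\cB_n$ in the computational basis. Database $n$ applies the following three operations, in order:
\begin{align}
a_{n,\rho}&\leftarrow a_{n,\rho}+\sum_{i\in\cI_\rho}s_{n,i}^tQ_{n,i},&&\rho\in[1:d],\label{read}\\
s_{n,i}&\leftarrow s_{n,i}+\frac{b_{n,\sigma(i)}}{f_i-\alpha_n}\,Q_{n,i},&&i\in[1:L],\label{write}\\
b_n&\leftarrow b_n+H_n^{-1}a_n.\label{decouple}
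\end{align}
Each operation permutes the computational basis and is therefore unitary. The database then sends $\cA_n$, discards $\cB_n$, and keeps its storage registers as $\cS_n'$. The rate is $\frac{L}{Nd}=C$.

\subsection{Decoding}

For $z\in\Fq^L$ and $y\in\cY$, define $\Gamma z\in\Fq^{N\times d}$ and $\Delta(y)\in\Fq^L$ by
\begin{align}
(\Gamma z)_{n,\rho}=\sum_{i\in\cI_\rho}\frac{z_i}{f_i-\alpha_n},\qquad\Delta(y)_i=Y_{\sigma(i)}(f_i).
\end{align}
By (P4), applied to each $\rho$, the symbols of $\Gamma z+p$ at any $N-U$ databases are in bijection with $(z,p)\in\Fq^L\times\cP$.

\begin{lemma}\label{lem_align}
For every realization of the queries, every $w$, all $r_1,\ldots,r_L$ and every $y\in\cY$, the following hold.
\begin{enumerate}
\item[(a)] The array added in \eqref{read} lies in $\Gamma w_\theta+\cP$.
\item[(b)] When $b=y$, operation \eqref{write} adds $\Delta(y)$ to $w_\theta$ and leaves the other messages unchanged. It adds to $r_i$ a vector of polynomials of degree less than $N-1-\eta_i$, which depends only on $y$, $\theta$ and $Z_i$.
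\item[(c)] $Hy\in\Gamma\Delta(y)+\cP$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The product $s_{n,i}^tQ_{n,i}$ is the value at $\alpha=\alpha_n$ of
\begin{align}
\frac{w_{\theta,i}}{f_i-\alpha}+w_{\cdot,i}^tZ_i+r_i^te_\theta+(f_i-\alpha)\,r_i^tZ_i.
\end{align}
The last three terms are polynomials of degree less than $\xi_i+M$. Together with \eqref{degrees}, this proves (a).

Next, write
\begin{align}\label{division}
\frac{Y_{\sigma(i)}(\alpha)}{f_i-\alpha}=\frac{\Delta(y)_i}{f_i-\alpha}+\tilde Y_i(\alpha),
\end{align}
where $\tilde Y_i$ is a polynomial of degree less than $N-M-\eta_i-1$. The vector added in \eqref{write} is the value at $\alpha_n$ of
\begin{align}
\frac{\Delta(y)_i\,e_\theta}{f_i-\alpha}+\tilde Y_i\,e_\theta+Y_{\sigma(i)}Z_i.
\end{align}
Its polynomial part has degree at most $(N-M-\eta_i-1)+(M-1)=N-2-\eta_i$, which proves (b).

Finally, \eqref{division} gives
\begin{align}
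(Hy)_{n,\rho}=(\Gamma\Delta(y))_{n,\rho}+\tau Y_\rho(\alpha_n)+\sum_{i\in\cI_\rho}\tilde Y_i(\alpha_n).
\end{align}
The polynomials on the right have degree less than $N-M-x_1$, which is at most $x_1+M$ by \eqref{x_facts}. By \eqref{degrees}, this proves (c).
\end{IEEEproof}

Start from $V\ket w$, and let $z=w_\theta$. By (a), the sum over $p$ absorbs all interference in \eqref{read}. The answer registers are then in the state $\sum_p\ket{\Gamma z+p}$, which does not depend on the $r_i$. By (b), operation \eqref{write} shifts each $r_i$ within its range of summation, since $N-1-\eta_i\leq\xi_i$, and does not change $\mathrm{top}_i(r_i)$. Hence, every message $k\neq\theta$ remains in the state $V_0\ket{w_k}$. After \eqref{decouple}, the remaining registers are in the state
\begin{align}\label{state}
\sum_{a\in\Gamma z+\cP}\ \sum_{y\in\cY}V_0\ket{z+\Delta(y)}\otimes\ket a_{\cA}\otimes\ket{y+H^{-1}a}_{\cB}.
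\end{align}

Now, let $\cU$ be the set of lost answers. By polynomial interpolation, there is a unique $y^z\in\cY$ with $\Delta(y^z)=z$ that vanishes at the databases in $\cU$. By (c), $\Gamma z+\cP=Hy^z+\cP$. Substituting $a=Hy^z+p$ and $y'=y+y^z$ turns \eqref{state} into
\begin{align}
\sum_{p\in\cP}\sum_{y'\in\cY}V_0\ket{\Delta(y')}\otimes\ket{Hy^z+p}_{\cA}\otimes\ket{y'+H^{-1}p}_{\cB}.
\end{align}
Since $H$ acts on each database separately, the lost answers contain only $p_{\cU}$. The map $(z,p)\mapsto(Hy^z+p)_{\cU^C}$ is a bijection, because $Hy^z-\Gamma z\in\cP$. The user applies its inverse as a unitary. The entire procedure therefore maps
\begin{align}\label{final}
\ket w\mapsto\ket{w_\theta}_{\mathrm{user}}\otimes\bigotimes_{k\neq\theta}V_0\ket{w_k}\otimes\ket\Omega,
\end{align}
where
\begin{align}
\ket\Omega=\sum_{p,y'}V_0\ket{\Delta(y')}\,\ket p_{\mathrm{user}}\,\ket{p_{\cU}}_{\cA_\cU}\,\ket{y'+H^{-1}p}_{\cB}
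\end{align}
does not depend on $w$. By linearity, the user recovers $\cW_\theta$ exactly, including its entanglement with $\cR_\theta$.

\subsection{Privacy and Security}

\emph{Symmetric privacy and preservation.} By \eqref{final}, each undesired message and its reference remain in the same pure encoded state, which is in a product with everything else. This gives \eqref{symmetric}. In $\ket\Omega$, the registers outside the storage determine $(p,y')$, and $\Delta$ is linear and onto. Thus, the storage of message $\theta$, with its part of $\cF$, is left in the state $q^{-L}V_0V_0^\dagger$. This was also its state before the retrieval, once $\cR_\theta$ is traced out. Hence, the scheme is preserving.

\emph{Communicating databases.} Consider one qudit in \eqref{storage} and a set with $|\cX|\leq X$. Given $\mathrm{top}_i(r)$, there are $N-\eta_i\leq N-X$ unknowns in $(w,r)$. By (P4), the shares outside $\cX$ together with $\cF$ determine $(w,r)$. Tracing them out leaves the reference and the shares in $\cX$ in a diagonal state. Since $\xi_i\geq X$, these shares are uniform for every $w$. The qudits are encoded independently, so \eqref{security} follows.

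\emph{Colluding databases.} Any $M$ values of $Z_i$ are independent and uniform. Hence, any $M$ queries in \eqref{queries} are uniform for every $\theta$, which gives \eqref{privacy}.

\emph{Eavesdropper.} Let $|\cE|\leq x_1+M$. In \eqref{state}, the contents of $\cB_{[1:N]}$ and $\cA_{\cE^C}$ determine $y_n=b_n-H_n^{-1}a_n$ for all $n\notin\cE$. These are at least $N-M-x_1$ databases, so $y$ is determined by \eqref{degrees}. Then, $a=H(b-y)$ and $z$ are determined as well. It follows that $\cR_\theta\cA_{\cE}$ is in a diagonal state. By \eqref{degrees}, $(\Gamma z+p)_{\cE}$ is uniform for every $z$. Thus, for every $\theta$ and all queries, $\cA_\cE$ is maximally mixed and in a product with $\cR_{[1:K]}$. As $E\leq M$ and any $E$ queries are uniform, \eqref{eve_index} and \eqref{eve_data} hold.

This proves the lower bounds in Theorems~\ref{thm_main} and \ref{thm_exact}.

\begin{remark}
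The scheme in \cite{source} has the user upload masking variables to protect the quantum links. Here, the shared state provides that protection, and it does so for up to $x_1+M\geq\frac N2$ tapped answers.
\end{remark}

\section{Converse}

Fix a scheme that satisfies \eqref{security} and \eqref{decodability}, and in which any $M$ queries are independent of $\theta$. Let $d=D/N$.

A database cannot hold $\cG_n$ and $\cA_n$ at the same time. However, for disjoint sets $\cN_1,\cN_2$ and fixed queries, the joint state of $\cR_{[1:K]}\cG_{\cN_1}\cA_{\cN_2}$ is well defined: the databases in $\cN_2$ have acted and those in $\cN_1$ have not. Whether the others have acted does not affect this state. It depends on the queries only through $Q_{\cN_2}$.

Relabel the databases by a uniformly random permutation, and let $\bS$ denote an entropic quantity averaged over this permutation and over the queries. Such an average is unchanged when the labels in it are permuted. Moreover, \emph{an average that involves at most $M$ answers does not depend on $\theta$}, however many of the systems $\cG_n$ it involves. Write $\cR^k=\cR_{[1:k]}$, with $\cR^0$ trivial, and define
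\begin{align}
h_b^k&=\bS(\cA_{b+M}\,|\,\cA_{[b+1:b+M-1]}\cG_{[1:b]}\cR^k)
\end{align}
for $b\in[0:m]$ and $k\in[0:K]$, and
\begin{align}
u_b^k&=2L-\bS(\cR_k;\cG_{[1:b]}\,|\,\cR^{k-1}),\\
\epsilon_b^k&=\bS(\cR_k;\cA_{[b+1:\min(b+M,N)]}\,|\,\cG_{[1:b]}\cR^{k-1})
\end{align}
for $b\in[0:N]$ and $k\in[1:K]$. None of these depends on $\theta$. The quantity $u_b^k$ measures how much of message $k$ is missing from $b$ databases. Dropping $\cG_1$ from the conditioning in $h_{b+1}^k$ and relabeling gives $h_b^k$. Hence, by (P1) and (P2),
\begin{align}\label{monotone}
d\geq h_0^k\geq h_1^k\geq\cdots\geq h_m^k\geq-d.
\end{align}
If $m<0$, there are no $h_b^k$ and \eqref{monotone} is vacuous. Empty sums are zero.

\subsection{Two Lemmas}

\begin{lemma}\label{lem_key}
For all $b\in[0:N]$ and $k\in[1:K]$,
\begin{align}\label{key}
u_b^k\leq\epsilon_b^k+\sum_{j=b+1}^m\big(h_b^{k-1}-h_j^k\big).
\end{align}
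\end{lemma}

\begin{IEEEproof}
Let $\theta=k$, and let $N'\in[b:N]$ satisfy $N'\geq N-U$. For fixed queries, $\cA_{[1:b]}$ is obtained from $\cG_{[1:b]}$ by a channel. Also, $\cR_k$ is independent of $\cR^{k-1}$. Thus, \eqref{decodability} and (P1) give $\bS(\cR_k;\cG_{[1:b]}\cA_{[b+1:N']}|\cR^{k-1})\geq2L$, that is,
\begin{align}\label{missing}
u_b^k\leq\bS(\cR_k;\cA_{[b+1:N']}\,|\,\cG_{[1:b]}\cR^{k-1}).
\end{align}
If $b\geq m$, taking $N'=\min(b+M,N)$ proves the claim.

If $b<m$, take $N'=m+M=N-U$ and expand \eqref{missing} by the chain rule. The first $M$ answers contribute $\epsilon_b^k$. For $j\in[b+1:m]$, the answer $\cA_{j+M}$ contributes
\begin{align}
&\bS(\cA_{j+M}\,|\,\cA_{[b+1:j+M-1]}\cG_{[1:b]}\cR^{k-1})\nonumber\\
&\quad-\bS(\cA_{j+M}\,|\,\cA_{[b+1:j+M-1]}\cG_{[1:b]}\cR^{k}).
\end{align}
In the first term, drop $\cA_{[b+M:j+M-1]}$ from the conditioning and exchange the labels $j+M$ and $b+M$. By (P1), this term is at most $h_b^{k-1}$. In the second term, replace the answers $\cA_{[b+1:j]}$ by the systems $\cG_{[b+1:j]}$ from which they are produced. By (P1), the subtracted entropy is at least
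\begin{align}
\bS(\cA_{j+M}\,|\,\cA_{[j+1:j+M-1]}\cG_{[1:j]}\cR^k)=h_j^k.
\end{align}
Summing over $j$ proves \eqref{key}.
\end{IEEEproof}

\begin{lemma}\label{lem_lp}
Let $d\geq h_0\geq\cdots\geq h_m\geq-d$, and define
\begin{align}\label{v_def}
v_b=\sum_{j=b+1}^m(h_b-h_j),\quad b\in[0:N].
\end{align}
Suppose that, for some real $\lambda$,
\begin{align}
v_b&\geq\lambda,\quad b\in[0:X],\label{lp_sec}\\
v_b+v_{N-b}&\geq\lambda,\quad b\in[0:N].\label{lp_mon}
\end{align}
Then, $\lambda\leq2NdC$.
\end{lemma}

\begin{IEEEproof}
All $v_b$ are non-negative, and $v_b=0$ for $b\geq m$. Note that $x_2=\max\{X,\lfloor N/2\rfloor\}$. If $\ell_2\leq0$, then $m\leq X$ or $m\leq\lfloor N/2\rfloor$. In the first case, \eqref{lp_sec} with $b=X$ gives $\lambda\leq0$. In the second, \eqref{lp_mon} with $b=\lfloor N/2\rfloor$ gives $\lambda\leq0$.

Now, let $\ell_2\geq1$, so that $x_2\leq m-1$. From \eqref{v_def}, we have $v_b-v_{b+1}=(m-b)(h_b-h_{b+1})$ for $b<m$. Therefore,
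\begin{align}\label{weighted}
2d\geq h_0-h_m=\sum_{b=0}^{m-1}\frac{v_b-v_{b+1}}{m-b}=\sum_{b=0}^{m-1}c_bv_b,
\end{align}
where $c_0=\frac1m$ and $c_b=\frac1{m-b}-\frac1{m-b+1}$ for $b\geq1$. These weights are positive, $c_1\leq c_2\leq\cdots\leq c_{m-1}$, and $\sum_{b=0}^xc_b=\frac1{m-x}$. We claim that
\begin{align}\label{claim}
\sum_{b=0}^{m-1}c_bv_b\geq\frac\lambda2\Big(\frac1{\ell_1}+\frac1{\ell_2}\Big)=\frac{\lambda}{NC},
\end{align}
which proves the lemma by \eqref{weighted}.

If $X\geq\lfloor N/2\rfloor$, then $\ell_1=\ell_2=m-X$, and \eqref{claim} follows from \eqref{lp_sec} by keeping the terms with $b\leq X$.

Otherwise, $x_1=\lfloor\frac{N-1}2\rfloor$ and $x_2=\lfloor\frac N2\rfloor$. By \eqref{lp_sec}, the term $b=0$ is at least $c_0\lambda$. Pair each $b\in[1:x_1]$ with $N-b>\frac N2$. If $N-b\leq m-1$, then $c_{N-b}\geq c_b$, and \eqref{lp_mon} gives $c_bv_b+c_{N-b}v_{N-b}\geq c_b\lambda$. If $N-b\geq m$, then $v_{N-b}=0$, and \eqref{lp_mon} gives $c_bv_b\geq c_b\lambda$. The terms used so far add up to at least $\lambda/\ell_1$, which proves \eqref{claim} for odd $N$. For even $N$, the term $b=\frac N2=x_2$ has not been used. It has $c_b=\frac1{\ell_2}-\frac1{\ell_1}$, and $v_b\geq\frac\lambda2$ by \eqref{lp_mon}. Adding it gives \eqref{claim}.
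\end{IEEEproof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm_main}}

Let $h_b=\frac1K\sum_{k=1}^Kh_b^k$ and $u_b=\frac1K\sum_{k=1}^Ku_b^k$, and define $v_b$ by \eqref{v_def}. By \eqref{monotone},
\begin{align}
\frac1K\sum_{k=1}^Kh_b^{k-1}=h_b+\frac{h_b^0-h_b^K}{K}\leq h_b+\frac{2d}K.
\end{align}
By the chain rule and (P2), $\sum_{k}\epsilon_b^k\leq2d\min(M,N-b)$. Since $(m-b)^++\min(M,N-b)\leq N-b$, averaging \eqref{key} over $k$ gives
\begin{align}\label{averaged}
u_b\leq v_b+\frac{2(N-b)d}{K},\quad b\in[0:N].
\end{align}

The chain rule also gives
\begin{align}
u_b=2L-\frac1K\bS(\cR_{[1:K]};\cG_{[1:b]}).
\end{align}
By \eqref{security}, $u_b=2L$ for $b\leq X$. Applying (P3) to $\cR_{[1:K]}$, $\cG_{[1:b]}$ and $\cG_{[b+1:N]}$, with $S(\cR_{[1:K]})=KL$, gives
\begin{align}\label{nocloning}
u_b+u_{N-b}\geq2L,\quad b\in[0:N].
\end{align}
By \eqref{averaged}, conditions \eqref{lp_sec} and \eqref{lp_mon} hold with $\lambda=2L-\frac{2D}{K}$. Lemma~\ref{lem_lp} yields $2L-\frac{2D}K\leq2DC$, that is, $R\leq C+\frac1K$. \hfill$\blacksquare$

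\begin{remark}
The cut-set argument bounds each summand in \eqref{key} by $2d$. For $X=U=0$, $N>2M$ and $K\to\infty$, this and \eqref{nocloning} give only $R\leq1-\frac{2M}N$, which is almost $2C$ when $N-2M$ is large. Lemma~\ref{lem_key} shows that the cuts cannot all be tight together.
\end{remark}

\begin{remark}
Small decoding errors do not change the asymptotic capacity. If \eqref{decodability} is weakened to $S(\cR_\theta;\cA_{\cU^C})\geq2L(1-\delta)$ on average over the queries, the right side of \eqref{key} grows by $2\delta L$. The same proof then gives $(1-2\delta)R\leq C+\frac1K$.
\end{remark}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm_exact}}

Suppose that the scheme is separate and preserving. Let $\theta=1$, fix the queries, and let $\cN_1,\cN_2$ be disjoint. Consider the state in which exactly the databases outside $\cN_1$ have acted. With $\tilde\cR=\cR_{[2:K]}$,
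\begin{align}
S(\tilde\cR;\cA_{\cN_2}\cG_{\cN_1}\cR_1)
&\leq2S(\tilde\cR)-S(\tilde\cR;\cS'_{\cN_1^C}\cF)\label{p1}\\
&=2S(\tilde\cR)-S(\tilde\cR;\cS_{\cN_1^C}\cF)\label{p2}\\
&=S(\tilde\cR;\cS_{\cN_1}\cR_1)\label{p3}\\
&\leq S(\tilde\cR;\cG_{\cN_1}\cR_1).
\end{align}
Here, \eqref{p1} is (P3), \eqref{p2} follows from Definition~\ref{def_preserving}, and \eqref{p3} is (P3) for the pure state of $\cR_{[1:K]}\cS_{[1:N]}\cF$. Hence, $S(\tilde\cR;\cA_{\cN_2}|\cG_{\cN_1}\cR_1)=0$, and the same holds with $\cR_2$ in place of $\tilde\cR$.

Since $\epsilon_b^2$ does not depend on $\theta$, we may evaluate it at $\theta=1$, and so $\epsilon_b^2=0$ for all $b$. The difference $h_b^1-h_b^2$ is one of the non-negative terms in the chain rule expansion of $\epsilon_b^2$, so it is zero as well. Lemma~\ref{lem_key} with $k=2$ now gives $u_b^2\leq v_b$, where $v_b$ is defined by \eqref{v_def} with $h_b=h_b^2$.

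Because the scheme is separate, $u_b^2=2L-\bS(\cR_2;\cG_{[1:b]})$. By \eqref{security}, $u_b^2=2L$ for $b\leq X$. By (P3), $u_b^2+u_{N-b}^2\geq2L$ for all $b$. Lemma~\ref{lem_lp} with $\lambda=2L$ gives $R\leq C$. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor_tamper}}

We use the Knill--Laflamme theorem \cite{kl,nielsen-chuang}: a channel with Kraus operators $F_a$ can be inverted exactly if and only if every $F_a^\dagger F_{a'}$ is a multiple of the identity. In that case, one decoder inverts all channels whose Kraus operators lie in the span of the $F_a$.

Fix $\theta$ and the queries, and let $J_1,J_2,\ldots$ be Kraus operators of the channel from $\cW_\theta$ to $\cA_{[1:N]}$, with the other references traced out. Consider the attack that picks $E$ answers at random and completely depolarizes them. The span of its Kraus operators contains every operator that acts on at most $E$ answers. Hence, all tampering can be corrected if and only if $J_j^\dagger O^\dagger O'J_{j'}$ is a multiple of the identity for all $j,j'$ and all such operators $O,O'$. Equivalently, $J_j^\dagger OJ_{j'}$ is a multiple of the identity for every $O$ that acts on at most $2E$ answers. By the same theorem, this is the condition for decoding after any known set of $2E$ answers is lost. The two problems therefore admit the same storage, queries and answers, and differ only in the decoder. \hfill$\blacksquare$

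\section{Conclusions}

We found the asymptotic capacity of $X$-secure, $E$-eavesdropped, $T$-colluding SPIR for unknown quantum messages, with one round of classical queries and $U$ lost answers. It is the CSA rate with the security level raised to at least $\frac{N-1}{2}$, and with a harmonic mean when that level is not an integer. It is attained by a private read and a private write carried out in superposition. For separate and preserving schemes, it is the exact capacity for every $K\geq2$. For unrestricted schemes with finite $K$, our bounds differ by $\frac1K$. Closing this gap, and allowing quantum queries or several rounds, are left open here.

\end{document}
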